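# A Short Proof of the Greedy Guarantee for Service Placement and Request Scheduling in Edge Clouds

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge network must choose which services to store at each edge cloud, within storage limits and a placement budget, and then route requests to the stored replicas. Farhadi et al. showed that greedy placement serves at least $1/(1+p)$ of the optimal request rate, where $p$ measures the spread of service sizes and placement costs. Their theorem assumes that all requests need the same bandwidth, and that either no edge cloud can store two services or computation is never a bottleneck. We give a short, self-contained proof of this theorem that uses neither submodularity nor the theory of $p$-independence systems. It rests on one augmenting-path argument and one exchange. We also show that the ratio is tight for this algorithm. A separate argument removes the equal-bandwidth assumption and allows weighted requests, while keeping the assumption on storage or computation.**

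***Index Terms*—Mobile edge computing, service placement, greedy algorithm, network flow.**

## I. Introduction

An edge cloud can answer a request only if it holds the code and data of the requested service. A stored replica is shared by all the requests that use it, whereas bandwidth and computation are consumed per request. Choosing replicas is therefore coupled with scheduling requests, a problem studied by He et al. [3].

Farhadi et al. [1] added a budget on placement costs and proposed a greedy algorithm, GSP-SS. Their main result [1, Theorem 3] is an approximation ratio of $1/(1+p)$, under the two assumptions given in the abstract. Its proof has three parts. The optimal scheduling value is shown to be submodular on feasible placements, the constraints are shown to form a $p$-independence system, and the greedy theorem of Fisher, Nemhauser and Wolsey [4] is then invoked. (A journal version appeared as [2]. Our comparisons are with the text of [1] only.)

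Known tools can shorten these parts. Scheduling can be written as a maximum flow [3], and submodularity then follows from the max-flow min-cut theorem, as Sallam and Ji [5] show for a related placement problem. Mestre [6] analyzes the greedy algorithm for linear objectives by tracking the best completion of the partial solution. Feldman, Harshaw and Karbasi [7] use exchanges of the same kind for submodular objectives. The shortest route we know from this literature still proves submodularity first and then passes it to a general greedy theorem.

This paper removes both of those steps. Take any feasible completion of the current greedy placement, and schedule it so that the replicas already chosen have priority. Every other replica then serves at most the gain of the next greedy step. Making room for the next greedy choice evicts at most $p$ such replicas, so the completion loses at most $p$ times what the algorithm gains.

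The ingredients are classical. Priority schedules are a case of Megiddo's lexicographically optimal flows [8], and the case of one added replica is argued inside the proof of [1, Lemma 2]. Tracking the best completion is Mestre's idea. Our contribution is to join the two directly: once the schedule is fixed, its loads serve as the linear weights that Mestre's argument needs.

### A. Summary of Contributions

1) We prove [1, Theorem 3] with the same algorithm and the same $p$, under its assumptions (Theorem 1). The complete proof is Sections III-A and III-B.

2) We give instances satisfying these assumptions on which the ratio of GSP-SS is arbitrarily close to $1/(1+p)$.

3) We extend the guarantee to unequal bandwidth demands and weighted requests, provided that each edge cloud either has room for at most one service or has enough computation for the entire demand (Theorem 2).

## II. Problem Formulation

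### A. System Model

We use the model of [1] for one frame. There are finite sets $N$ of edge clouds and $L$ of services. The parameters, all nonnegative, are listed in Table I.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $R_n,\ K_n,\ W_n$ | storage, communication and computation capacities of cloud $n$ |
| $r_l$ | storage needed by a replica of service $l$ |
| $\kappa_l,\ \omega_l$ | communication and computation needed by a request for $l$ |
| $\lambda_{ln}$ | rate of requests for $l$ submitted to $n$ |
| $a_{lnm}\in\{0,1\}$ | whether cloud $m$ may serve these requests |
| $c_{lm},\ B$ | cost of placing $l$ at $m$, and the total budget |

A *replica* is a pair $(l,m)\in L\times N$, and a *placement* is a set of replicas. We write $S+e$ for $S\cup\{e\}$.

### B. Underlying Optimization Problem

A placement $S$ is *feasible* if

$$\sum_{l:(l,m)\in S} r_l\le R_m\quad \forall m\in N,\qquad\qquad \sum_{(l,m)\in S}c_{lm}\le B. \tag{1}$$

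Subsets of feasible placements are feasible.

Let $z_{lnm}$ be the rate of requests for $l$ that are submitted to $n$ and served at $m$. A *schedule for $S$* is a vector $z\ge0$ such that

$$\sum_{m} z_{lnm}\le\lambda_{ln}\qquad \forall l,n, \tag{2a}$$

$$\sum_{l}\kappa_l\sum_m z_{lnm}\le K_n\qquad \forall n, \tag{2b}$$

$$\sum_{l}\omega_l\sum_n z_{lnm}\le W_m\qquad \forall m, \tag{2c}$$

$$z_{lnm}=0\quad\text{unless } a_{lnm}=1 \text{ and } (l,m)\in S. \tag{2d}$$

The *load* of a replica $o=(l,m)$ is $z(o)=\sum_n z_{lnm}$, and we put $z(A)=\sum_{o\in A}z(o)$. Let $\Omega(S)$ be the maximum of $z(S)$ over schedules for $S$. Let $\mathrm{OPT}$ be the maximum of $\Omega(S)$ over feasible $S$. This is problem (1) of [1], with its scheduling probabilities $y_{lnm}$ replaced by the rates $z_{lnm}=\lambda_{ln}y_{lnm}$.

Take a schedule $z$ for any placement and drop the requests served outside a set $A$. What remains is a schedule for $A$, so

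$$z(A)\le\Omega(A)\qquad\text{for every schedule } z \text{ and every } A\subseteq L\times N. \tag{3}$$

In particular, $\Omega$ is nondecreasing.

We use two conditions.

- **(C1)** $\kappa_l=\kappa$ for all $l\in L$.
- **(C2)** Each edge cloud $m$ is *small*, meaning $\lfloor R_m/r_l\rfloor\le1$ for all $l$, or *fast*, meaning $W_m\ge\sum_l\omega_l\sum_n\lambda_{ln}$.

At a small cloud every $r_l$ exceeds $R_m/2$, so a feasible placement puts at most one replica there. Finally, define

$$p=p_c+p_r,\qquad p_c=\left\lceil\frac{\max c_{lm}}{\min_{c_{lm}>0}c_{lm}}\right\rceil,\qquad p_r=\left\lceil\frac{\max r_l}{\min_{r_l>0}r_l}\right\rceil. \tag{4}$$

If all costs are zero we set $p_c=0$, and if all sizes are zero we set $p_r=0$.

*Discussion:* The hypothesis in [1] is (C1) together with the requirement that all clouds be small or all be fast. Condition (C2) covers both cases and also allows a mixture.

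## III. Algorithms

### A. Request Scheduling with Priority

We first show that part of a feasible placement can be given priority without reducing the total service.

**Lemma 1.** *Assume (C1) and (C2). If $H$ is feasible and $S\subseteq H$, then some optimal schedule $z$ for $H$ has $z(S)\ge\Omega(S)$.*

*Proof.* Build a network with a source $s$, a sink $t$, a node for each cloud $n$, a node $[l,n]$ for each demand, and a node for each replica $(l,m)\in H$. The arcs and their capacities are

$$s\xrightarrow{\ K_n/\kappa\ }n\xrightarrow{\ \lambda_{ln}\ }[l,n]\xrightarrow{\ \infty\ }(l,m)\xrightarrow{\ W_m/\omega_l\ }t. \tag{5}$$

The third arc is present only if $a_{lnm}=1$, and division by zero gives $\infty$.

Read the flow on the third arc as $z_{lnm}$. The first three layers then express (2b), (2a) and (2d). The last layer expresses (2c): a small cloud holds at most one replica of $H$, and at a fast cloud both (2c) and the arc capacities follow from (2a). Hence the flows are exactly the schedules for $H$, and the flow on $o\to t$ is the load of $o$.

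Fix an optimal schedule $z^0$ for $S$, which is also a flow in this network. The flows $z$ with $z(o)\ge z^0(o)$ for all $o\in S$ form a nonempty compact set. Choose one of largest value. It satisfies $z(S)\ge\Omega(S)$.

If $z$ were not a maximum flow, it would have an augmenting path.¹ Such a path meets $t$ only at its end, so augmenting along it lowers no load and raises the value. This contradicts the choice of $z$. □

¹ This is the Ford–Fulkerson criterion [9]. An augmenting path is a simple $s$–$t$ path whose forward arcs are below capacity and whose backward arcs carry positive flow. If none exists, the nodes reachable from $s$ in this way form a cut with full outgoing arcs and empty incoming arcs, so the flow is maximum.

### B. Approximation Guarantee for Service Placement

**Algorithm 1: GSP-SS [1]**

1. Set $S\leftarrow\emptyset$.
2. While some $e\notin S$ has $S+e$ feasible, add to $S$ such an $e$ maximizing $\Omega(S+e)$, breaking ties arbitrarily.
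3. Return $S$ and an optimal schedule for $S$.

The next lemma makes room for a new replica. In Mestre's terminology [6], it says that the constraints are $p$-extendible. A similar count appears in the proof of [1, Lemma 3].

**Lemma 2.** *Suppose that $S\subseteq H$ and that $H$ and $S+e$ are feasible. Then $(H\setminus Y)+e$ is feasible for some $Y\subseteq H\setminus S$ with $|Y|\le p$.*

*Proof.* If $e\in H$, take $Y=\emptyset$. Otherwise, adding $e$ to $H$ can violate only the budget and the storage limit at the cloud of $e$.

For the budget, remove $p_c$ replicas of positive cost from $H\setminus S$, or all of them if there are fewer. In the first case, (4) shows that we free at least the cost of $e$. In the second case, the remaining replicas together with $e$ cost no more than $S+e$. Either way the budget holds.

For storage, do the same with $p_r$ of the replicas of positive size that $H\setminus S$ has at the cloud of $e$. Let $Y$ be the union of the two removed sets. □

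The two lemmas give the main result.

**Theorem 1** ([1, Theorem 3])**.** *Under (C1) and (C2), Algorithm 1 returns a placement $S$ with $\Omega(S)\ge \mathrm{OPT}/(1+p)$, where $p$ is given by (4).*

*Proof.* For feasible $S$, let

$$\Phi(S)=\max\{\Omega(H): H\supseteq S,\ H\text{ feasible}\}.$$

We show that $\Phi(S)+p\,\Omega(S)$ never decreases as the algorithm runs.

Consider an iteration that adds $e$ to $S$, with gain $g=\Omega(S+e)-\Omega(S)\ge0$. Let $H$ attain $\Phi(S)$, and take $z$ from Lemma 1. For each $o\in H\setminus S$, the placement $S+o\subseteq H$ is feasible. By (3) and the greedy rule,

$$\Omega(S)+z(o)\ \le\ z(S+o)\ \le\ \Omega(S+o)\ \le\ \Omega(S)+g,$$

so $z(o)\le g$. Now take $Y$ from Lemma 2. The placement $(H\setminus Y)+e$ is feasible and contains $S+e$. By (3) again,

$$\Phi(S+e)\ \ge\ \Omega\big((H\setminus Y)+e\big)\ \ge\ z(H)-z(Y)\ \ge\ \Phi(S)-pg. \tag{6}$$

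Since $p\,\Omega$ rises by $pg$, the sum does not decrease.

At the start, the sum equals $\mathrm{OPT}$. At the end, $S$ has no feasible proper superset, so the sum equals $(1+p)\,\Omega(S)$. □

*Remark:* This proof evaluates $\Omega$ only on feasible placements, which avoids a difficulty in applying [4]. That theorem assumes submodularity on all sets, and this can fail with small clouds. Take two clouds $m,m'$ and two services $l,l'$, each with total demand 1. Let every $r,R,\omega,W$ equal 1, with ample bandwidth and all assignments permitted. Adding $(l',m)$ to $\{(l,m)\}$ gains 0, while adding it to $\{(l,m),(l,m')\}$ gains 1.

### C. Tightness

The ratio in Theorem 1 cannot be improved for Algorithm 1. Fix integers $u,v\ge1$ and a real $\varepsilon>0$.

*Construction:* There are two clouds, with $R_1=u$ and $R_2=u+v$, and the budget is $B=v$. Set $\kappa_l=\omega_l=1$, and let every $K_n$ and $W_n$ exceed the total demand, so that (C1) and (C2) hold.

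- There is a service $l_0$ of size $u$. There are also $u$ services of type 1 and $v$ services of type 2, each of size 1.
- Each service has unit demand submitted to cloud 1. Type-$i$ requests may be served only at cloud $i$, and those for $l_0$ at either cloud.
- A further demand $\varepsilon$ for $l_0$ is submitted to cloud 2 and may be served only at cloud 1.
- The replica $(l_0,1)$ costs $v$. The replica $(l_0,2)$ and the type-1 replicas at cloud 1 cost 0. All other replicas cost 1.

Thus $p=u+v$.

*Claim:* Algorithm 1 achieves $1+\varepsilon$, whereas $\mathrm{OPT}\ge1+p$.

*Proof of the claim:* The algorithm first picks $(l_0,1)$, the only replica with gain above 1. This fills cloud 1 and spends the budget. Only $(l_0,2)$ can still be added, and it gains nothing. In contrast, placing the type-1 services at cloud 1 and all other services at cloud 2 is feasible and serves $u+v+1$. □

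## IV. Extension to Unequal Bandwidths and Weighted Requests

The simulations in [1] use unequal $\kappa_l$, which its theorem does not cover, and weighted requests are listed there as future work. For known weights, the offline guarantee extends to both settings if we replace Lemma 1. Nothing in this section is needed for Theorem 1.

Let $w_{lnm}\ge0$ be given rewards. Define $\Omega(S)$, and with it $\mathrm{OPT}$ and Algorithm 1, by the objective $w(z)=\sum_{l,n,m}w_{lnm}z_{lnm}$. The function $\Omega$ remains nondecreasing. The next lemma is an instance of the principle that arcs entering a common node are substitutes, and its proof is the cycle argument of [10], [11].

**Lemma 3.** *Assume (C2). If $H$ is feasible, $S\subseteq H$ and $Y\subseteq H\setminus S$, then*

$$\Omega(H)-\Omega(H\setminus Y)\le\sum_{o\in Y}\big(\Omega(S+o)-\Omega(S)\big).$$

*Proof.* We modify network (5) so that it measures bandwidth. Give $s\to n$ capacity $K_n$. If $\kappa_l>0$, multiply the flows and capacities on all arcs of service $l$ by $\kappa_l$. If $\kappa_l=0$, leave them unscaled and start the arc into $[l,n]$ at $s$ instead of $n$. Add an arc $t\to s$ of infinite capacity. As in Lemma 1, the schedules for $H$ are exactly the circulations within the capacities, and $w$ is linear in the circulation.

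Let $f$ and $f'$ be optimal for $S$ and $H$, respectively. Decompose $f'-f$ into flows around simple cycles that traverse an arc forward only where $f'>f$ and backward only where $f'<f$. (Orient the arcs by the sign of $f'-f$, follow them until a node repeats, subtract the largest possible flow around that cycle, and repeat.) Adding any subfamily of these cycle flows to $f$ gives a circulation between $f$ and $f'$ on every arc, and hence a schedule.

For $o\in H\setminus S$, the arc $o\to t$ carries no flow under $f$, so it can only be traversed forward. A simple cycle enters $t$ at most once, so it uses at most one such arc. Let $d_o$ be the sum of the cycle flows using $o\to t$. Then $f+d_o$ is a schedule for $S+o$, and $f'-\sum_{o\in Y}d_o$ is a schedule for $H\setminus Y$. Therefore

$$w(d_o)\le\Omega(S+o)-\Omega(S)\qquad\text{and}\qquad \Omega(H\setminus Y)\ge\Omega(H)-\sum_{o\in Y}w(d_o),$$

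which together prove the lemma. □

**Theorem 2.** *Under (C2), for arbitrary $\kappa_l\ge0$ and rewards $w_{lnm}\ge0$, Algorithm 1 run with the weighted objective earns at least $\mathrm{OPT}/(1+p)$.*

*Proof.* Take $S,e,g,H,Y$ as in the proof of Theorem 1. By the greedy rule, each term of the sum in Lemma 3 is at most $g$. Thus $\Phi(S+e)\ge\Omega(H\setminus Y)\ge\Phi(S)-pg$. This replaces (6), and the rest of that proof is unchanged. □

## V. Conclusions and Future Work

Under the assumptions of [1], the greedy guarantee follows from two facts: augmenting a flow never lowers a replica's load, and a new replica displaces at most $p$ others. The resulting ratio is tight for the algorithm, and it survives unequal bandwidths and request weights as long as (C2) holds.

Our results do not cover clouds at which several services compete for scarce computation. There, (2c) is no longer a capacity on each replica separately, and network (5) no longer describes the schedules.
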